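# Well-Posedness and Discretization Error of Fictitious Play in Games with Thin Ties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Say that a finite game has thin ties if best responses are unique at almost every belief. For any number of players, this condition is shown to be necessary and sufficient for continuous fictitious play to have a unique solution from almost every initial belief. In such games, on a fixed time interval, discrete fictitious play with step size $h$ has error $O(h)$ for almost every initial belief, and error $O(|\log h|^{-1})$ on average over a uniformly distributed initial belief. For polymatrix games with thin ties, including those with two players, the average error is $O(|\log h|^{-4})$. A two-player game shows that the exponent 4 is best possible.

**Keywords:** Fictitious Play, Differential Inclusions, Uniqueness, Discretization, Bounded Rationality.

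## 1. INTRODUCTION

A continuous-time model of learning is useful only if it makes a definite prediction, and if that prediction describes players who move in discrete rounds. Neither property is obvious for the fictitious play of Brown (1951) and Robinson (1951), in which each player responds optimally to the empirical frequencies of the others. Its vector field is discontinuous. Solutions can branch, and switching times can accumulate.

Gottinger, in *Game Dynamics and Bounded Rationality*, treats these questions with weak solutions, which are frozen as soon as two players are simultaneously indifferent. His Theorems 4.1 and 4.2 give existence, and uniqueness for paths that avoid a degenerate set. His Theorem 5.2 gives convergence of the discrete process, without a rate, for paths that meet the indifference sets finitely often and avoid multiple ties. This leaves open how many paths are well behaved, and how good the approximation is.

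Existence without freezing follows from the theory of differential inclusions (Hofbauer, 1995; Harris, 1998). Benaïm, Hofbauer and Sorin (2005) relate the discrete process to the set of all solutions. The closest results on uniqueness are these.

- Sparrow, van Strien and Harris (2008, Corollary 2.1) state uniqueness from almost every initial belief for two-player games satisfying a transversality condition. They infer it from the fact that simultaneous indifference has codimension two; accumulation of switching times is not discussed there. For those games, the uniqueness statement below is theirs.
- Van Strien (2011) proves uniqueness away from equilibrium for generic zero-sum games with a completely mixed equilibrium.
- Swenson, Murray and Kar (2018) prove uniqueness from almost every initial belief in almost every potential game.

We assume only that ties are thin. This holds, for instance, whenever no player has two strategies that always give him the same payoff. Fix a finite horizon, and let $e_h(x)$ be the largest distance between the discrete and continuous paths from the initial belief $x$. Our results are as follows.

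1. A finite game has a unique solution from almost every $x$ if and only if its ties are thin. In that case almost every solution switches finitely often in bounded time, and the mean number of switches has a bound independent of the payoffs (Theorem 4.2 and Corollary 4.3).
2. In every game with thin ties, $e_h(x)=O(h)$ for almost every $x$, under any tie-breaking rule, and the mean of $e_h$ is $O(|\log h|^{-1})$ (Theorem 5.1).
3. In every polymatrix game with thin ties, the mean of $e_h$ is $O(|\log h|^{-4})$ (Theorem 5.4). For a certain two-player game and horizon, it has exactly this order (Theorem 6.2).

Thus the discretization is of first order at almost every point, yet its mean error need not be bounded by any power of $h$. To our knowledge the general uniqueness theorem and these error bounds are new.

Several ingredients have precedents. Control of volume is central to van Strien (2011) and Swenson et al. (2018), and the principle that measure-preserving flows avoid small sets goes back to Aizenman (1978). Ambrosio (2004) proves uniqueness of non-concentrating flows for divergence-free fields of bounded variation, which is weaker than uniqueness of individual trajectories. Logarithmic stability and error estimates are known for Sobolev fields (Crippa and De Lellis, 2008; Ciampa et al., 2025), a class that excludes jumps. Products of transition matrices along fictitious play were studied by Rosenmüller (1971) and Krishna and Sjöström (1998), and chaotic fictitious play by van Strien and Sparrow (2011). Our example follows the idea of programming a map into a flow, as in Moore (1990) and Asarin, Maler and Pnueli (1995).

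Sections 2 and 3 describe the two models. Section 4 proves uniqueness and existence, Section 5 the error bounds, and Section 6 the matching lower bound. Section 7 concludes.

## 2. THE DISCRETE MODEL

There are $N\ge2$ players. The pure strategies of player $i$ are the standard basis vectors of $\mathbb R^{n_i}$. We work with cumulative weights rather than frequencies. Let $L$ be the space of vectors
$$X=(X^{(1)},\dots,X^{(N)})\in\mathbb R^{n_1}\times\dots\times\mathbb R^{n_N}$$
whose $N$ blocks have the same coordinate sum $t(X)$. We use the Euclidean norm and the following notation.

- $S=\{X\in L:X\ge0,\ t(X)=1\}$ is the strategy space, of dimension $d\ge1$. Its vertex set $V$ is the set of pure profiles.
- $K$ is the set of points of $L$ with all coordinates positive.
- $L_0=\{X\in L:t(X)=0\}$, and $L^{(i)}\subset L_0$ consists of the vectors supported in block $i$.
- $m$ is Lebesgue measure on $L_0$ and its translates, normalized by $m(S)=1$.

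The payoff $E^{(i)}_\alpha(X)$ of strategy $\alpha$ to player $i$ is multilinear in the blocks other than $i$. For $t(X)>0$, let $OPT^{(i)}(X)$ be the set of pure strategies that maximize it, and put
$$B(X)=\prod_i\operatorname{conv}OPT^{(i)}(X)\subset S.$$
These sets depend only on the belief $X/t(X)$. When $B(X)$ is a single profile, we call it $\Gamma(X)$.

**Definition.** The game has *thin ties* if $B(x)$ is a single profile for almost every $x\in S$.

The zero set of a nonzero polynomial is null. Hence ties are thin whenever no difference $E^{(i)}_\alpha-E^{(i)}_\beta$, $\alpha\ne\beta$, vanishes identically.

**Definition.** The game is *polymatrix* if each player's payoff is a sum of terms, each depending on his own strategy and that of one other player. Every two-player game is polymatrix.

**Definition.** A *discrete path* from $x\in S$ with step size $h$ satisfies $X_h(1)=x$ and
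$$X_h(t+h)\in X_h(t)+hB(X_h(t)),\qquad t=1,\,1+h,\,1+2h,\dots,$$
and is affine between these times.

At these times, $X_h(t)/t$ is the usual vector of empirical frequencies. Ties may be broken arbitrarily. Any positive starting time can be reduced to 1 by scaling.

Throughout, $T>1$ is a fixed horizon. The letters $c,C$ denote positive constants that depend only on the game and $T$.

## 3. THE CONTINUOUS MODEL

**Definition.** A *solution* from $x\in S$ is an absolutely continuous path $X:[1,\infty)\to L$ with $X(1)=x$ and
$$\dot X(t)\in B(X(t))\quad\text{for almost every }t.\tag{3.1}$$

Equivalently, the belief $\phi=X/t$ satisfies $t\dot\phi\in B(\phi)-\phi$. Since $B$ is bounded and upper semicontinuous, with nonempty compact convex values, solutions exist and every local solution extends to all later times (Aubin and Cellina, 1984, Chapter 2).

**Definition.** Let $\delta\ge0$. A *$\delta$-path* from $x$ is an absolutely continuous $Y:[1,T]\to L$ with $Y(1)\in S$ and $|Y(1)-x|\le\delta$, such that for almost every $t$,
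$$\dot Y(t)\in B(\tilde Y)\quad\text{for some }\tilde Y\in L\text{ with }t(\tilde Y)>0,\ \ |\tilde Y-Y(t)|\le\delta.$$

Solutions are $0$-paths, and discrete paths are $\sqrt N h$-paths. Every $\delta$-path satisfies $Y(t)\in tS$.

Let $\mathcal P^{(i)}$ be the set of real irreducible factors of those differences $E^{(i)}_\alpha-E^{(i)}_\beta$ that are nonzero as polynomials on $L$. Put $\mathcal P=\bigcup_i\mathcal P^{(i)}$, using one fixed representative for proportional factors. We call the members of $\mathcal P$ *walls*. Set
$$\nu=\sum_{P\in\mathcal P}\deg P\le(N-1)\sum_i\binom{n_i}{2},\qquad L_P=\bigoplus_{i:\,P\in\mathcal P^{(i)}}L^{(i)}.$$

The first lemma says that the players who react to a wall cannot affect the motion across it.

**Lemma 3.1.** *Suppose ties are thin.*

*(a) Each wall $P$ is invariant under translation by $L_P$.*

*(b) The signs of the members of $\mathcal P^{(i)}$ at $X$ determine $OPT^{(i)}(X)$. If $X\in K$ and none of them vanishes at $X$, this set is a singleton.*

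*(c) Suppose no wall other than $P$ vanishes at $X\in K$, and let $v\in B(X)$. If $t(Y)>0$ and every wall other than $P$ has the same sign at $Y$ as at $X$, then $B(Y)\subset v+L_P$.*

**Proof.** The payoff differences of player $i$ are invariant under $L^{(i)}$. If a polynomial does not involve certain coordinates, neither do its factors. This proves (a).

The signs of the factors determine the signs of the differences. If none vanishes at $X\in K$, then $OPT^{(i)}$ is constant on a neighbourhood of $X/t(X)$ in $S$. It is therefore a singleton, which proves (b).

In (c), every player $i$ with $P\notin\mathcal P^{(i)}$ has the same unique best response at $X$ and at $Y$. ∎

For each $v\in V$, we can write points of $L$ uniquely as $X=y+tv$ with $y\in L_0$. Thus $y$ labels the lines with direction $v$.

**Lemma 3.2.** *For each $v\in V$ there is a nonzero polynomial $R_v$ on $L_0$ with the following property. On each bounded subset of $L$, for a suitable constant $C$, all walls $P$ and $Q\ne P$ satisfy*
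$$|R_v(y)|\le C\big(|P(X)|+|Q(X)|\big),\qquad |R_v(y)|\le C\big(|P(X)|+|\partial_vP(X)|\big),\tag{3.2}$$
*where $X=y+tv$.*

**Proof.** Use the coordinates $(y,t)$, so that $\partial_v=\partial_t$. Let $F$ be $Q$ or $\partial_tP$. If $P$ involves $t$, it does not divide $F$. By Gauss's lemma, $P$ and $F$ are then coprime in $\mathbb R(y)[t]$. Clearing denominators in Bézout's identity gives polynomials $a,b$ such that $aP+bF$ is a nonzero polynomial in $y$ alone. If $P$ does not involve $t$, take $a=1$ and $b=0$. Let $R_v$ be the product of the finitely many polynomials so obtained. ∎

Call the line $(v,y)$ *good* if $R_v(y)\ne0$. On a good line, the walls have only simple zeros and no two vanish together.

Assume now that ties are thin. Take $x\in S\cap K$ at which no wall vanishes; almost every $x$ qualifies. We construct a polygonal path from $x$, starting with
$$\tau_0=1,\qquad v_0=\Gamma(x),\qquad y_0=x-v_0.$$

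Suppose $(v_{k-1},y_{k-1},\tau_{k-1})$ has been constructed. If the line $(v_{k-1},y_{k-1})$ is not good, the construction *fails*. Otherwise follow it, setting $X(t)=y_{k-1}+tv_{k-1}$, until the first time $\tau_k>\tau_{k-1}$ at which a wall vanishes. If there is no such time, follow it forever.

At the *crossing* $Z_k=X(\tau_k)\in K$, exactly one wall $P_k$ vanishes, and its zero is simple. By Lemma 3.1(b), $\Gamma$ is constant on each side of $\{P_k=0\}$ near $Z_k$. Let $v_k$ be its value on the side that the line enters, and put
$$y_k=y_{k-1}+\tau_k(v_{k-1}-v_k).$$
We allow $v_k=v_{k-1}$. Lemma 3.1 gives
$$v_k-v_{k-1}\in L_{P_k},\qquad P_k(Z_k+sv_k)=P_k(Z_k+sv_{k-1})\quad\text{for all }s.\tag{3.3}$$
So the new line enters the same side, and the path continues to satisfy (3.1).

**Definition.** The point $x$ is *regular* if the construction never fails and has finitely many crossings in each bounded time interval. It then gives a solution $X$, and $n=n_T(x)$ denotes the number of crossings in $[1,T]$.

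Let $\mathcal Z(v,y)$ consist of the number 1 and all simple zeros of the polynomials $t\mapsto P(y+tv)$, $P\in\mathcal P$. It has at most $\nu+1$ elements.

**Lemma 3.3.** *Suppose ties are thin. For every Borel function $f\ge0$,*
$$\int_S\sum_{k\ge0}f(v_k,y_k,\tau_k)\,dm(x)\le\sum_{v\in V}\int_{L_0}\sum_{\tau\in\mathcal Z(v,y)}f(v,y,\tau)\,dm(y).$$
*The left sum runs over all triples produced by the construction, whether or not $x$ is regular.*

**Proof.** Let $O_k$ be the set of $x$ for which the $k$-th triple is produced. Each crossing is a simple zero of a single wall, and no wall vanishes between crossings. By induction and the implicit function theorem, $O_k$ is open, $v_k$ is locally constant on it, and $\tau_k$ is locally a smooth function of $y_{k-1}$.

That function is defined by $P_k(y_{k-1}+\tau_kv_{k-1})=0$. By (3.3) and Lemma 3.1(a), it is constant in the direction $z=v_{k-1}-v_k$. Hence the map $y_{k-1}\mapsto y_{k-1}+\tau_kz$ has Jacobian determinant $1+\partial_z\tau_k=1$. It follows that $x\mapsto y_k$ has Jacobian determinant 1 on $O_k$.

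Next, the triple $(v_k,y_k,\tau_k)$ determines both $x$ and $k$. If $\tau_k=1$, then $k=0$ and $x=y_0+v_0$. Otherwise the triple determines $Z_k$. By (3.3), $v_{k-1}=\Gamma(Z_k-sv_k)$ for small $s>0$, so it determines the preceding line. Then $\tau_{k-1}$ is the last zero of a wall on that line in $(1,\tau_k)$, or 1 if there is none. Repeating this recovers $x$ and $k$.

Finally, $\tau_k\in\mathcal Z(v_k,y_k)$ by (3.3). Change variables from $x$ to $y_k$, counting multiplicities, and sum over $k$. Each triple on the right occurs at most once. ∎

## 4. UNIQUENESS AND EXISTENCE THEOREMS

For regular $x$, put $\rho_k=\min\{1,|R_{v_k}(y_k)|\}>0$.

**Theorem 4.1. Uniqueness and Stability.** *Suppose ties are thin and $x$ is regular. For every $\delta\ge0$, every $\delta$-path $Y$ from $x$ satisfies*
$$\max_{[1,T]}|Y-X|\le\Lambda(x)\,\delta,\qquad\text{where}\quad\Lambda(x)=2\prod_{k=0}^{n}\big(C\rho_k^{-2}\big)^{2\nu+1}.\tag{4.1}$$
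*In particular, $X$ is the only solution from $x$.*

**Proof.** Since $|Y-X|\le T\operatorname{diam}S$, we may take $C$ large and assume $\delta\le1$. All points below then lie in a fixed ball, on which the walls have a common Lipschitz constant $M$.

Consider the $k$-th segment of $X$ within $[1,T]$, and write $v=v_k$, $\rho=\rho_k$. By (3.2), there is $c>0$ such that along this segment,
$$|P|\le c\rho\quad\Longrightarrow\quad|\partial_vP|>2c\rho\ \text{ and }\ |Q|>c\rho\ \text{ for all }Q\ne P.$$
Cut the segment at all times when a wall that is nonconstant on it takes the value $\pm c\rho$. This gives at most $2\nu+1$ intervals. On each of them, at most one wall falls below $c\rho$ in absolute value, and that wall is monotone there. So for each interval $J=[t_1,t_2]$ there is a wall $P$ such that:

(i) $|Q(X(t))|\ge c\rho$ on $J$ for all $Q\ne P$;

(ii) for $0\le a<c\rho$, the set $\{t\in J:|P(X(t))|\le a\}$ has length at most $a/(c\rho)$.

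Put $\eta(t)=\delta+|Y(t)-X(t)|$, and suppose $M\eta<c\rho$ on $[t_1,t']\subset J$. By (i) and Lemma 3.1(c), $\dot Y\in v+L_P$ almost everywhere on $[t_1,t']$. Therefore
$$P(Y(t))=P\big(Y(t_1)+(t-t_1)v\big)=P\big(X(t)+Y(t_1)-X(t_1)\big).$$
The point $\tilde Y$ used at time $t$ thus satisfies $|P(\tilde Y)-P(X(t))|\le M\eta(t_1)$. Whenever $|P(X(t))|>M\eta(t_1)$, all walls have the same signs at $\tilde Y$ and $X(t)$, and so $\dot Y=v$. By (ii),
$$\eta(t)\le C_1\eta(t_1)/\rho\quad\text{on }[t_1,t'],$$
with a constant $C_1\ge1$.

If $MC_1\eta(t_1)/\rho<c\rho$, continuity extends this bound to all of $J$. Otherwise $\eta(t_1)\ge c\rho^2/(MC_1)$, while $\eta\le1+T\operatorname{diam}S$ always. In both cases $\eta\le C\rho^{-2}\eta(t_1)$ on $J$.

Multiplying over all intervals and using $\eta(1)\le2\delta$ gives (4.1). Uniqueness follows by taking $\delta=0$ and $T$ arbitrary. ∎

**Theorem 4.2. Existence of Regular Solutions.** *Suppose ties are thin. Then almost every $x\in S$ is regular, and for every $T>1$,*
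$$\int_S n_T\,dm\le(\nu+1)\,|V|\,T^d,\qquad\int_S\log\Lambda\,dm<\infty.$$

**Proof.** Apply Lemma 3.3 to the indicator of $\{R_v(y)=0\}$. The right side is zero, so the construction fails only on a null set.

If $\tau_k\le T$, then $y_k\in\tau_k(S-v_k)\subset T(S-v_k)$, and the last set has measure $T^d$. Apply the lemma to the indicator of $\{y\in T(S-v)\}$. The mean number of crossings up to time $T$ is then at most $(\nu+1)|V|T^d$. Letting $T$ run through the integers shows that almost every $x$ is regular.

Finally, $\log\Lambda\le C\sum_{k\le n}(1+|\log\rho_k|)$. The logarithm of the absolute value of a nonzero polynomial is locally integrable. Applying the lemma to the same indicator multiplied by $1+\big|\log|R_v(y)|\big|$ completes the proof. ∎

**Corollary 4.3.** *A finite game has a unique solution from almost every initial belief if and only if its ties are thin. If they are not, uniqueness fails on a nonempty open set.*

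**Proof.** Sufficiency follows from the two theorems. If ties are not thin, some interior point of $S$ has a tie although no wall vanishes there. Near that point, $B$ is constant and contains two pure profiles. From every nearby $x$, following either profile for a short time solves (3.1), and both paths extend to solutions. ∎

## 5. APPROXIMATION BY THE DISCRETE DYNAMICS

For regular $x$, let $e_h(x)$ be the supremum of $\max_{[1,T]}|X_h-X|$ over all discrete paths from $x$. The corresponding error in beliefs lies between $e_h/T$ and $e_h$. For fixed $h$, the discrete path from almost every $x$ meets no tie, so $e_h$ is measurable.

**Theorem 5.1.** *In every finite game with thin ties, $e_h(x)\le\sqrt N\Lambda(x)h$ for almost every $x$ and all $h>0$. Moreover,*
$$\int_Se_h\,dm\le C|\log h|^{-1}\qquad(0<h\le1/2).$$

**Proof.** The first assertion follows from Theorems 4.1 and 4.2. Since $e_h$ is bounded,
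$$\int_Se_h\,dm\le\sqrt{Nh}+C\,m\{\log\Lambda>\tfrac12|\log h|\}.\tag{5.1}$$
Now use Markov's inequality. ∎

The order $h$ is optimal whenever $X$ has a corner in $(1,T)$. Indeed, for arbitrarily small $h$ that corner lies at the midpoint of a step, on which $X_h$ is affine.

For the rest of this section, the game is polymatrix with thin ties. Each payoff difference is then $t(X)^{N-2}$ times a linear form, so all walls are linear forms. We denote them by $\ell$ and scale them so that $|\ell|\le1$ on $V$. Then $\ell(X(t))$ is 1-Lipschitz in $t$.

Let $\ell_k$ be the wall crossed at $Z_k$. Consecutive crossings use different walls. Also $\ell_k(v_k)=\ell_k(v_{k-1})\ne0$, and hence $|\ell_k(v_k)|\ge c$, since there are finitely many possibilities. Define the transition, or saltation, matrices
$$M_k\xi=\xi+\frac{\ell_k(\xi)}{\ell_k(v_k)}(v_k-v_{k-1}),\qquad\xi\in L.$$
They are uniformly bounded and satisfy
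$$M_kv_{k-1}=v_k,\qquad M_kZ_k=Z_k,\qquad\det M_k=1.\tag{5.2}$$

Let $A$ be the largest of 1 and the norms $\|M_k\cdots M_j\|$, $1\le j\le k\le n$. Put
$$\varepsilon_k=\min\big(\{1\}\cup\{|\ell(Z_k)|:\ell\ne\ell_k\}\big).$$
Let $\varepsilon$ be the least of $1,\varepsilon_1,\dots,\varepsilon_n$ and all the numbers $|\ell(x)|$ and $|\ell(X(T))|$.

**Lemma 5.2.** *If $x$ is regular and $\varepsilon>0$, the inequality in (4.1) holds with $\Lambda$ replaced by $\Lambda^*=C(n+1)A/\varepsilon$.*

**Proof.** The windows $I_k=[\tau_k-\varepsilon/3,\tau_k+\varepsilon/3]$, $1\le k\le n$, are disjoint and lie in $[1,T]$. On $I_k$, every wall other than $\ell_k$ has absolute value at least $2\varepsilon/3$ along $X$. On each remaining interval, every $\ell(X(t))$ is affine, has no zero, and has absolute value at least $c\varepsilon$ at both ends, hence throughout.

Consider a $\delta$-path for as long as $\delta+|Y-X|\le c_1\varepsilon$, where $c_1$ is small. Outside the windows, $\dot Y=\dot X$. Suppose $Y-X=\xi$ on entering $I_k$. By Lemma 3.1, within this window
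$$\ell_k(Y(t))=\ell_k(v_k)(t-\tau'),\qquad\tau'=\tau_k-\ell_k(\xi)/\ell_k(v_k).$$
Thus $\dot Y=v_{k-1}$ before $\tau'-C\delta$, and $\dot Y=v_k$ after $\tau'+C\delta$. Both times lie in $I_k$ if $c_1$ is small. The deviation is at most $C(|\xi|+\delta)$ inside the window, and equals $M_k\xi+O(\delta)$ on leaving it.

Iterating gives $\delta+|Y-X|\le C(n+1)A\delta$. If the right side is less than $c_1\varepsilon$, continuity makes this valid on all of $[1,T]$. Otherwise the lemma follows from $|Y-X|\le T\operatorname{diam}S$. ∎

The next lemma is the source of the exponent 4. Three independent walls can produce only polynomial growth.

**Lemma 5.3.** *Let $r,\theta\in(0,1]$. Suppose that $q$ consecutive crossings occur within a time interval of length $r$, that their walls span a space of dimension at most three, and that $\varepsilon_k\ge\theta r$ at each of them. Then every product of consecutive matrices $M_k$ from these crossings has norm at most $Cq^3\theta^{-6}$.*

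**Proof.** We may assume $q\ge2$. Let $U$ be the orthogonal complement of the common kernel of these walls, and let $\pi$ be the orthogonal projection onto $U$. Then $\dim U$ is 2 or 3. There are finitely many possible sets of walls, so constants are uniform. Each $M_k$ fixes the common kernel pointwise. It therefore induces a map $\bar M_k$ on $U$ with $\pi M_k=\bar M_k\pi$ and $\det\bar M_k=1$.

Put $u_k=\pi v_k$ and $z_k=\pi Z_k/r$. Each wall involved has absolute value at most $r$ at $Z_k$, and at least one has absolute value at least $\theta r$. Hence $c\theta\le|z_k|\le C$. Since $\ell_k(z_k)=0$ and $|\ell_k(u_k)|\ge c$, the vectors $u_k,z_k$ span a parallelogram of area at least $c\theta$.

If $\dim U=2$, let $F_k$ be the matrix with columns $u_k,z_k$. If $\dim U=3$, add a third column orthogonal to these, chosen so that $\det F_k=1$. In both cases $\|F_k^{\pm1}\|\le C/\theta$. By (5.2),
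$$\bar M_{k+1}u_k=u_{k+1},\qquad\bar M_{k+1}z_k=z_{k+1}-\frac{\tau_{k+1}-\tau_k}{r}\,u_{k+1}.$$
So $F_{k+1}^{-1}\bar M_{k+1}F_k$ is upper triangular with unit diagonal. In dimension three, the last diagonal entry is forced by the determinant. Its entries are bounded by $C\theta^{-2}$.

A product of at most $q$ such matrices, of size at most three, has norm at most $Cq^2\theta^{-4}$. Products of consecutive $\bar M_k$ therefore have norm at most $Cq^2\theta^{-6}$. Finally, $|M_k\xi-\xi|\le C|\pi\xi|$. Summing at most $q$ such increments proves the lemma. ∎

**Theorem 5.4.** *In every polymatrix game with thin ties,*
$$m\{\log\Lambda^*>\lambda\}\le C\lambda^{-4}\quad(\lambda>0),\qquad\int_Se_h\,dm\le C|\log h|^{-4}\quad(0<h\le1/2).$$

**Proof.** The second bound follows from the first as in (5.1). For the first, we may assume $\lambda\ge1$.

*Step 1: the factors $n$ and $\varepsilon$.* If $\ell(v)\ne0$, projection along $v$ is a linear isomorphism from $L_0$ to $\ker\ell$. Hence Lemma 3.3 gives, for Borel $f\ge0$,
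$$\int_S\sum_{k=1}^nf(\ell_k,Z_k)\,dm\le C\sum_\ell\int_{\ker\ell\,\cap\{|Z|\le\sqrt NT\}}f(\ell,Z)\,dZ.\tag{5.3}$$
Distinct walls are not proportional, so (5.3) gives $m\{\min_k\varepsilon_k<s\}\le Cs$.

The same bound holds for $m\{|\ell(x)|<s\}$. It also holds for $m\{|\ell(X(T))|<s\}$, by Lemma 3.3 applied to the indicator of $\{y\in T(S-v):|\ell(y+Tv)|<s\}$. Thus $m\{\varepsilon<s\}\le Cs$. Since $n$ is integrable, $\log((n+1)/\varepsilon)$ has an exponentially decaying tail. It remains to treat $\log A$.

*Step 2: division into blocks.* Define
$$r(Z)=\min\Big\{1,\ \min_{\mathcal Q}\max_{\ell\in\mathcal Q}|\ell(Z)|\Big\},$$
where $\mathcal Q$ ranges over sets of four linearly independent walls. If there are none, put $r(Z)=1$. The function $r(X(t))$ is 1-Lipschitz, and $0<\varepsilon_k\le r(Z_k)$.

Divide the crossings into blocks. If $Z_j$ is the first crossing not yet assigned, its block has *scale* $r=r(Z_j)$ and consists of all crossings with $\tau_j\le\tau_k\le\min\{T,\tau_j+r/2\}$. Every wall crossed in this block satisfies $|\ell(Z_j)|\le r/2$. By the definition of $r(Z_j)$, no four of them are independent. Also $\varepsilon_k\le r(Z_k)\le2r$ throughout the block.

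Give the block the weight
$$\omega=\sum_{k\text{ in the block}}(2r/\varepsilon_k)^{1/2}\ge1.$$
Lemma 5.3 applies with $q\le\omega$ and $\theta=\omega^{-2}$. It bounds each product within the block by $C\omega^{15}$. Consequently
$$\log A\le C\sum_{\text{blocks}}\log(1+\omega).\tag{5.4}$$

*Step 3: blocks of a given scale.* For $s\in\{1,\frac12,\frac14,\dots\}$, consider the blocks with scale in $(s/2,s]$. Let $W_s$ be the sum of their weights, and $H_s$ the sum of their values of $\log(1+\omega)$. We claim that
$$\int_SW_s\,dm\le Cs^3.\tag{5.5}$$

For $s\ge\frac12$, this follows from (5.3), because $|\ell'|^{-1/2}$ is locally integrable on $\ker\ell$ when $\ell'\ne\ell$.

Let $s\le\frac14$, and let $Z_k$ belong to one of these blocks. Then $r(Z_k)\le2s<1$. So some four independent walls have absolute value at most $2s$ at $Z_k$, and $\varepsilon_k=|\ell'(Z_k)|\le2s$ for some $\ell'\ne\ell_k$. Among those four, choose $\ell'',\ell'''$ so that $\ell_k,\ell',\ell'',\ell'''$ are independent. The last three can be used as coordinates on $\ker\ell_k$, completed to a basis if necessary. Summing over the finitely many choices, (5.3) gives
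$$\int_SW_s\,dm\le C\int_{[-2s,2s]^3}(2s/|a_1|)^{1/2}\,da_1\,da_2\,da_3\le Cs^3.$$

*Step 4: summation over scales.* The blocks counted by $H_s$ start more than $s/4$ apart, so there are at most $J_s=\lceil4T/s\rceil$ of them. For $p\ge1$, concavity and the inequality $\log(1+z)\le pz^{1/p}$ give
$$H_s\le J_s\log(1+W_s/J_s)\le pJ_s^{1-1/p}W_s^{1/p}.$$
By (5.5), $\|H_s\|_{L^1}\le Cs^3$ and $\|H_s\|_{L^8}\le Cs^{-1/2}$. Therefore
$$\Big\|\sum_{s\le1/\lambda}H_s\Big\|_{L^1}\le C\lambda^{-3},\qquad\Big\|\sum_{s>1/\lambda}H_s\Big\|_{L^8}\le C\lambda^{1/2}.$$
By Markov's inequality, each of these sums exceeds $\lambda$ on a set of measure at most $C\lambda^{-4}$. Together with (5.4) and Step 1, this proves the theorem. ∎

## 6. A SPECIFIC DYNAMICS: THE EXTREMAL EXAMPLE

We construct a game in which continuous play doubles a certain coordinate repeatedly, at intervals of order $\rho$, for a set of initial beliefs of measure of order $\rho^4$. Discrete play reads that coordinate only to precision $h$. It therefore loses track once $1/\rho$ exceeds a multiple of $|\log h|$.

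We use the convention $\operatorname{sgn}0=-1$, and write $a_\pm=\max\{\pm a,0\}$. Consider a system
$$\dot z^{(1)}=F_1(z^{(2)}),\qquad\dot z^{(2)}=F_2(z^{(1)}),\qquad z^{(i)}\in\mathbb R^{k_i},\tag{6.1}$$
where each $F_i$ is a function of the signs of finitely many nonzero linear forms $\ell_{ij}$ in its argument.

**Lemma 6.1.** *There are a two-player game with thin ties and a linear map $z:L\to\mathbb R^{k_1+k_2}$ with these properties.*

*(a) If $x$ is regular, every absolutely continuous solution of (6.1) on $[1,T]$ from $z(x)$ equals $z(X(t))$.*

*(b) As long as no $\ell_{ij}$ vanishes at a step, $z(X_h)$ follows the explicit Euler scheme for (6.1).*

*(c) For Borel $W\subset[-2,2]^{k_1+k_2}$, we have $m\{x\in S:z(x)\in W\}\ge c\operatorname{Leb}(W)$.*

**Proof.** Give player $i$ one strategy for each sign vector $\sigma=(\sigma_j)$, labelled by the corresponding value of $F_i$. Add one extra strategy for each vertex of $[-3,3]^{k_i}$, labelled by that vertex. Let $z^{(i)}(X)$ be the sum of his labels, weighted by $X^{(i)}$.

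Against a strategy with label $\zeta$, let $\sigma$ earn $\sum_j\sigma_j\ell_{ij}(\zeta)$, and let each extra strategy earn $-1$. Choosing $\sigma_j=\operatorname{sgn}\ell_{ij}$, evaluated at the opponent's current variable, is always optimal. It is uniquely optimal when none of these forms vanishes. This proves (b) and shows that ties are thin.

The same choice lifts every solution of (6.1) from $z(x)$ to a $0$-path from $x$. So (a) follows from Theorem 4.1.

Finally, $z(S)$ contains $[-3,3]^{k_1+k_2}$. The volume of the fibres of $z$ in $S$ is positive and continuous on the interior of $z(S)$, which gives (c). ∎

**Theorem 6.2.** *There is a two-player game with thin ties such that, for $T=4$ and all sufficiently small $h$,*
$$m\{e_h\ge c\}\ge c|\log h|^{-4}.$$
*In this game, $c|\log h|^{-4}\le\int_Se_h\,dm\le C|\log h|^{-4}$ for all sufficiently small $h$.*

**Proof.** The second assertion follows from the first and Theorem 5.4.

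*Step 1: a planar map.* Define a continuous function $g$ on $[-3,83]$ as follows. For $|a|\le3$, put
$$g(a)=101-\tfrac32a,\qquad g(20+a)=101-a,\qquad g(40+a)=-4a,$$
$$g(60+a)=-101,\qquad g(80+a)=-101-\tfrac54a,$$
and interpolate affinely in the gaps. Consider the map
$$\xi^*=\xi+\eta-60-\operatorname{sgn}\eta,\qquad\eta^*=\eta+g(\xi^*).\tag{6.2}$$
Let $|\xi_0|<1$ and $0<|\eta_0|<1$. Put $\sigma=\operatorname{sgn}\eta_0$ and $\zeta=\xi_0-\sigma$, so that $\operatorname{sgn}\zeta=-\sigma$. Substitution gives the following orbit.

| Iterate | $\xi$ | $\eta$ |
|---|---|---|
| 0 | $60+\xi_0$ | $\eta_0$ |
| 1 | $\zeta+\eta_0$ | $101-(3\zeta+\eta_0)/2$ |
| 2 | $40+(\eta_0-\zeta)/2$ | $101+(\zeta-5\eta_0)/2$ |
| 3 | $80-2\eta_0$ | $\zeta/2$ |
| 4 | $20+\sigma-2\eta_0+\zeta/2$ | $101+2\eta_0-\sigma$ |
| 5 | $60+\zeta/2$ | $2\eta_0-\sigma$ |

The fifth iterate is thus a baker's map of the initial square. It acts on $\eta_0$ by the doubling map $D(\eta)=2\eta-\operatorname{sgn}\eta$. We discard the countably many $\eta_0$ whose orbits under $D$ reach zero.

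Along the remaining orbits, $\xi\in[-3,83]$ and $0<|\eta|\le105$. At each step, either $\eta\ge97$, or else $|\eta|<1$ and $\xi^*\le23$. Moreover, $g\ge-105$ everywhere and $g\ge96$ on $[-3,23]$. Hence at each step
$$\eta+\frac u2\min_{[-3,\xi^*]}g\ge40\qquad\text{for all }u\in[0.9,1].\tag{6.3}$$

*Step 2: the system.* Put $\kappa=10^{-3}$, $z^{(1)}=(u,p)$ and $z^{(2)}=(w,q,s)$. We use
$$\begin{aligned}
\dot u&=-\operatorname{sgn}w,&\qquad\dot p&=f(w,q)\,\mathbf 1\{s<0\},\\
\dot w&=\operatorname{sgn}u,&\dot q&=\mathbf 1\{u>0\}+\sum_jc_j\mathbf 1\{b_ju>p\},\qquad\dot s=1,
\end{aligned}\tag{6.4}$$
with $f,b_j,c_j$ chosen below. The pair $(u,w)$ is a clock. It conserves $r=|u|+|w|$ and turns anticlockwise with period $4r$. We count its turns from the second quadrant, $u<0<w$.

To choose $f$, consider the sectors
$$\Sigma_k=\{(w,q):w<0,\ q<-kw\},\qquad k=-1,0,1,2.$$
Take $r=1$ and $0<|q_0|<1/5$. Suppose $q=q_0$ while the clock is in the third quadrant, and $q=q_0+u$ while it is in the fourth. The times spent in these sectors are then
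$$T_{-1}=(q_0)_-,\qquad T_0=\mathbf 1\{q_0<0\}+(q_0)_-,$$
$$T_1=\tfrac32-(q_0)_+-\tfrac12q_0,\qquad T_2=\tfrac53-\tfrac12(q_0)_+-\tfrac13q_0.$$
All these visits end before $u$ reaches $0.9$. We have
$$T_0-T_{-1}=\mathbf 1\{q_0<0\},\qquad T_1+T_{-1}=\tfrac32(1-q_0),\qquad2T_2+T_{-1}=\tfrac53(2-q_0).$$
So there is a rational linear combination $f$ of the indicators of the $\Sigma_k$ whose integral along this motion is
$$-q_0+60\kappa+\kappa\operatorname{sgn}q_0.\tag{6.5}$$

Put $C_0=1+2\max|f|$, and choose an integer $b>100$ with $b-C_0\ge0.9(b+1)$. Define a continuous function $\Phi$ on $[b-83\kappa,\infty)$ by
$$\Phi(b-\kappa\xi)=-2+\kappa g(\xi)\qquad(-3\le\xi\le83),$$
with $\Phi=0$ on $[b+1,\infty)$ and $\Phi$ affine on $[b+3\kappa,b+1]$. Since $\Phi$ is piecewise affine and eventually zero, it has a representation
$$\Phi(p)=2\sum_jc_j(1-p/b_j)_+,$$
where the $b_j\in(0,b+1]$ are its breakpoints. This specifies (6.4). All its data are rational, and we take the game supplied by Lemma 6.1.

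*Step 3: one turn executes (6.2).* In the second quadrant, write
$$p=r(b-\kappa\xi),\qquad q=\kappa r\eta.$$
We exhibit a solution of (6.4) for which, while $s<0$, each turn applies (6.2) to any point on the orbits of Step 1. By homogeneity we may take $r=1$. Let $q_0=\kappa\eta$.

Both $p$ and $q$ are constant in the second quadrant. From there until $u$ reaches $0.9$ in the fourth quadrant, we have $p\ge b-C_0$. The indicators $\mathbf 1\{b_ju>p\}$ therefore vanish, and the motion is the one used to define $f$. By (6.5), $p$ arrives at $p^*=b-\kappa\xi^*$.

For the rest of the fourth quadrant, keep $p=p^*$. Integrating the equation for $q$ gives
$$q=q_0+u+\sum_jc_j(u-p^*/b_j)_+=q_0+u\big(1+\tfrac12\Phi(p^*/u)\big).$$
We must check that $f=0$ here. It suffices that $q\ge2|w|=2(1-u)$.

- If $p^*/u\ge b+1$, then $q=q_0+u>0.7$, and the inequality holds.
- Otherwise $1-u<2/(b+1)$. Since $p^*/u\ge p^*$ and $\Phi$ increases on $[b+3\kappa,b+1]$, we have $2+\Phi(p^*/u)\ge\kappa\min_{[-3,\xi^*]}g$. By (6.3), $q\ge40\kappa>4/(b+1)>2(1-u)$.

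In the first quadrant $w>0$, so $p$ remains $p^*$. The total change in $q$ over the turn is $2+\Phi(p^*)=\kappa g(\xi^*)$. This is (6.2).

*Step 4: the continuous outcome.* Let $\rho=1/(40\log_2(1/h))$. Take initial data with $(u,w)$ in the second quadrant and
$$\rho/2<r<\rho,\qquad(\xi,\eta)=(60+\xi_0,\eta_0),\qquad|\xi_0|,|\eta_0|<1,\qquad-2<s(1)<-1.$$
The variable $p$ stops moving at time $t^*=1-s(1)\in(2,3)$. Keep only those $s(1)$ for which, at time $t^*$, the clock is in the second quadrant after $5j+3$ turns, for some integer $j$. For each $(u,w)$ and small $h$, these values have measure at least $1/40$.

The resulting set of initial data lies in $[-2,2]^5$ and has Lebesgue measure at least $c\rho^4$. The integer $j$ depends only on the initial values of $u,w,s$. It satisfies $j\ge1/(20\rho)-1$, so
$$2^j\ge\tfrac12h^{-2}.$$

By the table, $p$ is frozen at $\xi=80-2D^j(\eta_0)$. Each later turn takes time $4r$ and adds $\kappa rg(\xi)$ to $q$. Hence
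$$q(4)-q(3)=-\tfrac{101}4\kappa+\tfrac58\kappa D^j(\eta_0)+O(\rho).\tag{6.6}$$

*Step 5: the discrete outcome.* Multiply the linear forms in (6.4) by positive constants so that they take integer values at all possible velocities. At every step of the Euler scheme, a form $\ell$ then takes a value in $\ell(z(1))+h\mathbb Z$. Outside a null set of initial data, no form vanishes at any step, and the integers $\lfloor\ell(z(1))/h\rfloor$ determine the entire sequence of moves.

Fix all initial coordinates except $\eta_0$. For almost every such choice, the discrete increment $q_h(4)-q_h(3)$ is a step function of $\eta_0\in(-1,1)$ with at most $C/h$ jumps.

On the other hand, $(-1,1)$ splits into $2^j$ equal intervals, each of which $D^j$ maps affinely onto $(-1,1)$. For small $h$, the discrete increment is constant on at least half of them. On each such interval, $D^j$ differs from any given constant by at least $1/2$ on at least half its length. By (6.6), the two increments therefore differ by at least
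$$\tfrac5{16}\kappa-O(\rho)\ge\tfrac14\kappa$$
for at least a quarter of the values of $\eta_0$.

For these values, $|q_h-q|\ge\kappa/8$ at time 3 or time 4. Fubini's theorem, Lemma 6.1 and Theorem 4.2 now give $m\{e_h\ge c\}\ge c\rho^4$. ∎

## 7. CONCLUSIONS

Thin ties are exactly what fictitious play needs in order to make a definite prediction from almost every initial belief. On a fixed horizon, that prediction also tolerates further limits on the players' rationality. Theorem 4.1 covers small observation errors and delays as well as discrete rounds.

The tolerance can vary greatly with the initial belief. In polymatrix games with thin ties, the logarithm of the amplification factor has a tail of order at most $\lambda^{-4}$, and this order occurs with two players. In the game of Section 6, bringing the mean error below a small number $\epsilon$ requires a number of rounds exponential in $\epsilon^{-1/4}$.

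Two questions remain. For general games with three or more players and thin ties, we have only placed the worst-case exponent of $1/|\log h|$ between 1 and 4. Also, our example uses specially chosen payoffs, and we do not know whether its lower bound holds on an open set of games.

## References

Aizenman, M., "A Sufficient Condition for the Avoidance of Sets by Measure Preserving Flows in $\mathbb R^n$", *Duke Mathematical Journal* 45, 1978.

Ambrosio, L., "Transport Equation and Cauchy Problem for BV Vector Fields", *Inventiones Mathematicae* 158, 2004.

Asarin, E., O. Maler and A. Pnueli, "Reachability Analysis of Dynamical Systems Having Piecewise-Constant Derivatives", *Theoretical Computer Science* 138, 1995.

Aubin, J.-P. and A. Cellina, *Differential Inclusions*, Springer, Berlin, 1984.

Benaïm, M., J. Hofbauer and S. Sorin, "Stochastic Approximations and Differential Inclusions", *SIAM Journal on Control and Optimization* 44, 2005.

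Brown, G.W., "Iterative Solution of Games by Fictitious Play", in *Activity Analysis of Production and Allocation*, Wiley, New York, 1951.

Ciampa, G., T. Cortopassi, G. Crippa, R. D'Ambrosio and S. Spirito, "A Priori Error Estimates for the θ-Method for the Flow of Nonsmooth Velocity Fields", arXiv:2506.02747, 2025.

Crippa, G. and C. De Lellis, "Estimates and Regularity Results for the DiPerna–Lions Flow", *Journal für die reine und angewandte Mathematik* 616, 2008.

Gottinger, H.W., "Game Dynamics and Bounded Rationality".

Harris, C., "On the Rate of Convergence of Continuous-Time Fictitious Play", *Games and Economic Behavior* 22, 1998.

Hofbauer, J., "Stability for the Best Response Dynamics", mimeo, Universität Wien, 1995.

Krishna, V. and T. Sjöström, "On the Convergence of Fictitious Play", *Mathematics of Operations Research* 23, 1998.

Moore, C., "Unpredictability and Undecidability in Dynamical Systems", *Physical Review Letters* 64, 1990.

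Robinson, J., "An Iterative Method of Solving a Game", *Annals of Mathematics* 54, 1951.

Rosenmüller, J., "Über Periodizitätseigenschaften spieltheoretischer Lernprozesse", *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete* 17, 1971.

Sparrow, C., S. van Strien and C. Harris, "Fictitious Play in 3×3 Games: The Transition between Periodic and Chaotic Behaviour", *Games and Economic Behavior* 63, 2008; arXiv:0708.3218.

Swenson, B., R. Murray and S. Kar, "On Best-Response Dynamics in Potential Games", *SIAM Journal on Control and Optimization* 56, 2018; arXiv:1707.06465.

van Strien, S., "Hamiltonian Flows with Random-Walk Behaviour Originating from Zero-Sum Games and Fictitious Play", *Nonlinearity* 24, 2011; arXiv:0906.2058.

van Strien, S. and C. Sparrow, "Fictitious Play in 3×3 Games: Chaos and Dithering Behaviour", *Games and Economic Behavior* 73, 2011; arXiv:0903.4847.
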